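\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\capT}{\mathsf{C}_{\mathsf{T}}}
\newcommand{\capDI}{\mathsf{C}_{\mathsf{DI}}}
\newcommand{\capAD}{\mathsf{C}_{\mathsf{DI}}^{\mathsf{ad}}}
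\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic Identification Over Arbitrarily Varying Channels:
A Converse for Adaptive Jammers and Better Codes Against Non-Adaptive Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic identification (DI) over finite arbitrarily varying channels
with $q$ input letters is studied under the maximal-error criterion, without
input or state constraints. For an adaptive jammer, who sees past outputs, a
strong converse is proved: the DI capacity is at most the Shannon capacity of
every auxiliary list channel that the jammer can mask. This bound can be
below $\log q$ even if no two input letters are confusable, and for channels
without confusable letters a lower bound is derived as well. The two bounds
meet for a capture channel with capture probability $p<1$, whose capacity is
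$\log q-p$. For every binary-input channel they decide whether the adaptive
capacity is zero, one, or strictly in between. Against the classical
non-adaptive jammer, nonlinear concatenated codes are shown to achieve
$\log q-\min\{\log(1+\eta),6\eta^{4/3}\}$ whenever a crosstalk parameter
$\eta$ of the channel is below one. This gives the capacity of the
contamination channel with $0<p<1/2$ to within one bit, whereas the
Ahlswede--Cai bound loses a constant fraction of $\log q$. For small $p$ it
follows that adaptivity lowers the DI capacity of both channels, and that
linear codes are suboptimal for the binary contamination channel. A capacity
formula for all channels remains open.
\end{abstract}

\section{Introduction}

A receiver in a monitoring or authentication system often needs to know only
whether one particular message was sent. This task is called
\emph{identification}~\cite{jaja,ahlswedeDueck}. If the encoder has no
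randomness, one speaks of \emph{deterministic identification} (DI). Over a
discrete memoryless channel (DMC), noise costs no DI rate at all: the capacity
is the logarithm of the number of distinct rows of the channel matrix, however
close these rows are~\cite{ahlswedeDueck,spbd}. Continuous inputs can allow
superexponential codes, and the Gaussian channel was recently
settled~\cite{cdbw}. A current survey is~\cite{survey}.

We ask how much DI rate a jammer costs. The model is the \emph{arbitrarily
varying channel} (AVC), for which Ahlswede and Cai~\cite{ahlswedeCai} posed the
problem, related it to zero-error capacity and gave a random-coding bound.
Rosenberger, Ibrahim, Deppe and Ferrara~\cite{ridf} returned to it because, in
a multiple-access channel (MAC), the codewords of the other senders act as a
state sequence. They end by asking for tight bounds for DI over AVCs. The only
converse known to us compares two codewords at a time, and it is trivial unless
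the jammer can make two input letters look exactly alike. Fano's inequality
does not help, since DI codes may operate far above the Shannon capacity.

We consider two jammers, both of whom know the codeword. The
\emph{non-adaptive} jammer of~\cite{ahlswedeCai,ridf} fixes all states in
advance. The \emph{adaptive} jammer also sees the past outputs, as in the
original AVC of Blackwell, Breiman and Thomasian~\cite{bbt}. Such jammers have
been studied for hypothesis testing~\cite{bhlp} and for
authentication~\cite{bpdk}, but to our knowledge not for DI.

For the adaptive jammer, we prove a converse that involves all codewords at
once. It shows that a DI codebook must be a \emph{transmission} codebook for
certain auxiliary DMCs. Together with a lower bound for channels without
confusable letters, it gives the exact DI capacity $\log q-p$ of a $q$-ary
capture channel with $p<1$, for which the pairwise converse gives only
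$\log q$. It also tells for which binary-input AVCs adaptive jamming costs
nothing.

For the non-adaptive jammer, we show that the random-coding bound is far from
optimal. Our tests look for rare output patterns and give them large weights.
For channels with crosstalk $\eta<1$ they lose less than one bit, whatever the
alphabet size, and they lose only $O(\eta^{4/3})$ as $\eta\to0$. For weak
jamming, these codes exceed our adaptive converse in both of our examples. We
do not obtain a capacity formula for all AVCs in either model, and our only new
converse for the non-adaptive jammer concerns linear codes.

\section{Setup and preliminaries}

An AVC is a map $W:\cX\times\cS\to\cP(\cY)$, where $\cX,\cS,\cY$ are finite,
$q=|\cX|\ge2$, and $\cP(\cY)$ is the set of distributions on $\cY$. For an
input letter $a$, the jammer can produce the output distributions in
\[
  \cK_a=\conv\{W(\cdot|a,s):s\in\cS\}.
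\]
Two letters $a\ne b$ are \emph{confusable} if $\cK_a\cap\cK_b\ne\emptyset$, and
$W$ is \emph{separated} if it has no confusable letters. We write
$\ip{w}{u}=\sum_y w(y)u(y)$, $\delta_y$ for a point mass, $H_2$ for the binary
entropy, and $\capT(V)$ for the Shannon capacity of a DMC $V$. Logarithms are
binary.

\subsection{Deterministic identification codes}

A non-adaptive strategy is a state sequence $s^n\in\cS^n$. An adaptive strategy
chooses $S_j$ as a function of $Y^{j-1}$. Given the past and the input $x^n$,
the output $Y_j$ has law $W(\cdot|x_j,S_j)$. Random strategies are mixtures of
these and do not increase the maximal error.

An \emph{$(M,n,\lambda_1,\lambda_2)$ DI code} consists of a codebook
$\cC\subseteq\cX^n$ of size $M$ and an acceptance region
$\cD(b^n)\subseteq\cY^n$ for each $b^n\in\cC$, such that
\begin{align*}
  \Pr\bigl(Y^n\notin\cD(b^n)\mid b^n\text{ sent}\bigr)&\le\lambda_1
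  &&\text{(missed identification)},\\
  \Pr\bigl(Y^n\in\cD(b^n)\mid x^n\text{ sent}\bigr)&\le\lambda_2
  &&\text{(false identification)}
\end{align*}
for all distinct $b^n,x^n\in\cC$ and all strategies of the type considered. A
rate $R$ is achievable if, for every $\lambda>0$ and all large $n$, there is an
$(M,n,\lambda,\lambda)$ DI code with $M\ge2^{nR}$. The supremum of the
achievable rates is $\capDI(W)$ for non-adaptive strategies and $\capAD(W)$ for
adaptive ones. Thus $\capAD(W)\le\capDI(W)\le\log q$.

\subsection{Laws of large numbers}

We use the method of types~\cite{csiszarKoernerBook} and three standard
inequalities~\cite{blm}. First, let $w_j$ be the conditional law of $Y_j$ given
$Y^{j-1}$, and let $J\subseteq\{1,\dots,n\}$ be fixed. By the Azuma--Hoeffding
inequality,
\begin{equation}\label{eq:azuma}
  \Pr\Bigl(\Bigl\|\sum_{j\in J}(\delta_{Y_j}-w_j)\Bigr\|_1>\gamma n\Bigr)
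  \le 2|\cY|\,e^{-n\gamma^2/(2|\cY|^2)} .
\end{equation}
Next, let $\xi_v$ be finitely many independent $\Bern(\rho)$ variables, let
$g_v\ge0$, and put $F=\sum_v(\xi_v-\rho)g_v$. If $\sigma^2\ge\rho\sum_vg_v^2$
and $\ell\ge1$, then
\begin{align}
  \Pr(F<-\ell\sigma)&\le e^{-\ell^2/2},\label{eq:lower}\\
  \Pr\bigl(|F|>\ell^2(\sigma+\max\nolimits_v g_v)\bigr)&\le2e^{-\ell^2/3}.
  \label{eq:bernstein}
\end{align}
Here \eqref{eq:bernstein} follows from Bernstein's inequality. The bound
\eqref{eq:lower} needs no control of $\max_vg_v$, because
$e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\E e^{-tF}\le e^{t^2\sigma^2/2}$ for
$t\ge0$.

\subsection{Previous results}

Two codewords that are equal or confusable in every position cannot both belong
to a DI code with $\lambda_1+\lambda_2<1$. Hence $\capDI(W)$ is at most the
zero-error capacity of the confusability graph, with equality for $0$--$1$
matrices~\cite{ahlswedeCai}. For a separated AVC this bound is $\log q$.

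For $P\in\cP(\cX)$, let $\cQ(P)$ be the set of distributions $Q_{XX'Y}$ on
$\cX\times\cX\times\cY$ with
\[
  Q_X=Q_{X'}=P,\qquad Q_{Y|X=b}\in\cK_b,\qquad Q_{Y|X=b,X'=a}\in\cK_a,
\]
whenever the conditioning event has positive probability. The random-coding
bound of~\cite[Theorem~4]{ahlswedeCai}, on which~\cite[Proposition~1]{ridf} is
modeled, has the form
\begin{equation}\label{eq:AC}
  R_{\mathsf{AC}}(W)=\max_P\ \min_{Q\in\cQ(P):\ X-X'-Y}\ I(X';XY),
\end{equation}
where $X-X'-Y$ denotes a Markov chain. We use \eqref{eq:AC} only as a
benchmark, and only for separated channels (see Remark~\ref{rem:pentagon}).

We also need Wolfowitz's strong converse~\cite{wolfowitz}: a transmission code
for a DMC $V$ with $M$ codewords of length $n$ and maximal error at most a
fixed $\lambda<1$ satisfies $\log M\le n\capT(V)+O(\sqrt n)$.

\section{Results}

\subsection{Adaptive jammer}

Suppose that each letter $b$ of a codeword is enlarged to a random list that
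contains it, and that somebody then picks one letter from each list. We look
for lists such that the jammer can compensate for every way of picking.

\begin{definition}
A \emph{mask} for $W$ is a DMC $V$ from $\cX$ to the nonempty subsets of $\cX$
with the following properties. First, $V(A|b)>0$ only if $b\in A$. Second, for
every $b$ there is one $\mu_b\in\cK_b$ such that
\begin{equation}\label{eq:mask}
  \mu_b\in\sum_A V(A|b)\,\cK_{a(A)}
  \qquad\text{for every choice of letters } a(A)\in A .
\end{equation}
The sum is a Minkowski sum.
\end{definition}

Condition \eqref{eq:mask} concerns a single letter. A competing codeword,
however, is picked with knowledge of all $n$ lists, so its letters can be
correlated in any way. The next proposition shows that this does not matter.

\begin{proposition}\label{prop:mask}
Let $V$ be a mask for $W$, let $b^n\in\cX^n$, and let $A_j\sim V(\cdot|b_j)$ be
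independent. For $G:\cY^n\to\bbR$, let $m(x^n)$ be the minimum of $\E\,G(Y^n)$
over all adaptive strategies when $x^n$ is sent. Then
\begin{equation}\label{eq:masking}
  \E\Bigl[\max_{x^n\in A_1\times\dots\times A_n}m(x^n)\Bigr]
  \le\sum_{y^n}G(y^n)\prod_{j=1}^n\mu_{b_j}(y_j).
\end{equation}
\end{proposition}

\begin{proof}
For every letter $b$ and every $u:\cY\to\bbR$,
\begin{equation}\label{eq:onestep}
  \sum_AV(A|b)\max_{a\in A}\min_{w\in\cK_a}\ip{w}{u}\le\ip{\mu_b}{u}.
\end{equation}
Indeed, let $a(A)$ attain the maximum. By \eqref{eq:mask} we have
$\mu_b=\sum_AV(A|b)w_A$ with $w_A\in\cK_{a(A)}$, and $\ip{w_A}{u}$ is at least
the minimum over $\cK_{a(A)}$.

Put $U_n=G$ and define, for $j=n,\dots,1$,
\[
  U_{j-1}(y^{j-1})=\max_{a\in A_j}\ \min_{w\in\cK_a}\ \sum_yw(y)\,U_j(y^{j-1},y).
\]
Fix the lists and a word $x^n$ in their product. Let the jammer choose at time
$j$ a state $s$ that minimizes $\sum_yW(y|x_j,s)U_j(Y^{j-1},y)$. Since
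$x_j\in A_j$, we get $\E[U_j(Y^j)\mid Y^{j-1}]\le U_{j-1}(Y^{j-1})$. Hence
$m(x^n)\le U_0$, and the left side of \eqref{eq:masking} is at most $\E\,U_0$.

The function $U_j$ depends only on $A_{j+1},\dots,A_n$, which are independent
of $A_j$. Conditioning on these lists and applying \eqref{eq:onestep} to
$u=U_j(y^{j-1},\cdot)$ gives
\[
  \E\,U_{j-1}(y^{j-1})\le\sum_y\mu_{b_j}(y)\,\E\,U_j(y^{j-1},y)
\]
for every fixed $y^{j-1}$. Iterating from $j=1$ to $j=n$ proves
\eqref{eq:masking}.
\end{proof}

For the lower bound we drop the Markov condition in \eqref{eq:AC}, because the
states may depend on both the sent and the tested codeword. Define
\[
  I^*(P)=\min_{Q\in\cQ(P)}I(X';XY).
\]

\begin{proposition}\label{prop:achiev}
If $W$ is separated, then $\capAD(W)\ge\max_PI^*(P)$.
\end{proposition}

The proof is given in Section~\ref{sec:proofAdaptive}.

\begin{remark}\label{rem:pentagon}
The assumption cannot simply be dropped. For $Y=X+S \bmod 5$ with
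$S\in\{0,1\}$ and uniform $P$, the output leaves only two values for $X'$. Thus
$I^*(P)$, and hence also \eqref{eq:AC}, is at least $\log(5/2)$. This exceeds
the zero-error capacity $\log\sqrt5$~\cite{lovasz}.
\end{remark}

\begin{theorem}\label{thm:adaptive}
Let $V$ be a mask for an AVC $W$, and let $\lambda_1+\lambda_2<1$. Every
$(M,n,\lambda_1,\lambda_2)$ DI code for the adaptive jammer satisfies
\[
  \log M\le n\,\capT(V)+O(\sqrt n).
\]
In particular, if $W$ is separated, then
\[
  \max_PI^*(P)\ \le\ \capAD(W)\ \le\ \inf_{V\text{ mask for }W}\capT(V).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:mask} to a codeword $b^n$ and
$G(y^n)=\ind{y^n\notin\cD(b^n)}$. Since $\mu_{b_j}\in\cK_{b_j}$, the right side
of \eqref{eq:masking} is an average of missed-identification probabilities, so
it is at most $\lambda_1$. We have $m\ge0$ everywhere, and
$m(x^n)\ge1-\lambda_2$ for every other codeword. Therefore
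\[
  \Pr\bigl(A_1\times\dots\times A_n\text{ contains a codeword other than }b^n\bigr)
  \le\frac{\lambda_1}{1-\lambda_2}<1 .
\]
Now use $\cC$ over $V$, and decode to the codeword in the product of the
received lists if it is unique. The sent codeword always lies in this product,
so the maximal error is at most $\lambda_1/(1-\lambda_2)$. The strong converse
for $V$ gives the bound on $M$. The lower bound on $\capAD(W)$ is
Proposition~\ref{prop:achiev}.
\end{proof}

Nontrivial masks exist as soon as two letters can partly imitate each other.
For $a\ne b$ let
\[
  \alpha_{ba}=\max\bigl\{t\in[0,1]:\cK_b\cap\bigl(t\cK_a+(1-t)\cK_b\bigr)\ne\emptyset\bigr\},
  \qquad
  \alpha=\max_{a\ne b}\min\{\alpha_{ab},\alpha_{ba}\}.
\]
For instance, $\alpha>0$ whenever two of the sets $\cK_a$ have interior points
in $\cP(\cY)$, however small these sets are. Also, $\alpha<1$ if and only if
$W$ is separated.

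\begin{corollary}\label{cor:binary}
Every AVC satisfies $\capAD(W)\le\log(q-2+2^{1-\alpha})$. If $q=2$, then
\[
  \capAD(W)=1\iff\alpha=0,\qquad\capAD(W)=0\iff\alpha=1,
\]
and $1-H_2(\alpha)\le\capAD(W)\le1-\alpha$ for $\alpha\le1/2$.
\end{corollary}

\begin{proof}
Let $a,b$ attain $\alpha$. Let $V$ map each of them to $\{a,b\}$ with
probability $\alpha$, and in all other cases map a letter to its singleton. By
convexity, every $t\le\alpha_{ba}$ is admissible in the definition of
$\alpha_{ba}$. So we can take
$\mu_b\in\cK_b\cap(\alpha\cK_a+(1-\alpha)\cK_b)$, and $\mu_a$ likewise. Then
$V$ is a mask. It is the sum of a binary erasure channel and $q-2$ noiseless
letters, so $\capT(V)=\log(q-2+2^{1-\alpha})$.

Now let $q=2$ and $\alpha<1$, let $P$ be uniform, and let $Q\in\cQ(P)$ attain
$I^*(P)$. The number $t=Q(X'\ne b\mid X=b)$ is the same for both $b$, and
$Q_{Y|X=b}$ lies in $\cK_b\cap(t\cK_{1-b}+(1-t)\cK_b)$. Hence $t\le\alpha$ and
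$I^*(P)\ge I(X';X)=1-H_2(t)$. Moreover $I^*(P)>0$, since otherwise $X'$ would
be independent of $(X,Y)$ and $Q_{Y|X=0}$ would lie in $\cK_0\cap\cK_1$. The
claims follow from Proposition~\ref{prop:achiev} and the upper bound.
\end{proof}

\subsection{Non-adaptive jammer}

\begin{definition}
The \emph{crosstalk} $\eta(W)$ is the infimum of all $\eta$ for which there are
functions $\psi_{b,a}:\cY\to\bbR$, $a\ne b$, such that, for all letters $b,c$
and all $w\in\cK_c$,
\begin{equation}\label{eq:crosstalk}
  \ip{w}{\psi_{b,a}}\ge\ind{a=c}\quad\text{for all }a\ne b,
  \qquad\qquad
  \sum_{a\notin\{b,c\}}\ip{w}{\psi_{b,a}}\le\eta .
\end{equation}
\end{definition}

Thus $\psi_{b,a}$ detects, in the mean, that $a$ was sent in place of $b$, and
$\eta$ bounds the total response of the wrong detectors. The crosstalk is the
value of a linear program.

\begin{theorem}\label{thm:nonadaptive}
If $\eta=\eta(W)<1$, then
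\[
  \capDI(W)\ \ge\ \log q-\min\bigl\{\log(1+\eta),\ 6\eta^{4/3}\bigr\}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:proofNonadaptive}.

\begin{corollary}\label{cor:gap}
If $q=2$ and $0<\alpha_{01}=\alpha_{10}<1/216$, then $\capAD(W)<\capDI(W)$.
\end{corollary}

\begin{proof}
Let $\{a,b\}=\{0,1\}$ and $\alpha<t<1$. The compact convex sets $\cK_b$ and
$t\cK_a+(1-t)\cK_b$ are disjoint, so some $\psi$ satisfies
\[
  \max_{w\in\cK_b}\ip{w}{\psi}
  <t\min_{w\in\cK_a}\ip{w}{\psi}+(1-t)\min_{w\in\cK_b}\ip{w}{\psi}.
\]
Add a constant to $\psi$ so that the minimum over $\cK_b$ is $0$. The minimum
over $\cK_a$ is then positive, and we scale it to $1$. This gives
\eqref{eq:crosstalk} with $\eta=t$. Hence $\eta(W)\le\alpha$, and
$\capAD(W)\le1-\alpha<1-6\alpha^{4/3}\le\capDI(W)$.
\end{proof}

\begin{remark}
For a $K$-input MAC, let $W_k$ be the AVC from sender $k$ to the receiver whose
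state consists of all other inputs. Following the idea of~\cite{ridf}, the
senders can use independent codes for $W_1,\dots,W_K$. So
$\prod_k[0,\capDI(W_k)]$ lies in the maximal-error DI region, and
Theorem~\ref{thm:nonadaptive} applies to every factor with $\eta(W_k)<1$. The
full rectangle stated in~\cite{ridf} for channels that are injective on average
is not achievable in general if each sender's test must be reliable. On the
modulo-2 adder, for example, codeword pairs with equal sums have equal output
laws, which forces $R_1+R_2\le1$. We use no result of~\cite{ridf}.
\end{remark}

\section{Examples}

Let $V_t$ be the DMC with $V_t(\{b\}|b)=1-t$ and $V_t(\{a,b\}|b)=t/(q-1)$ for
$a\ne b$. By symmetry the uniform input is optimal, so $\capT(V_t)=\log q-t$.
To check \eqref{eq:mask} for $V_t$ and a letter $b$, we write $\Gamma$ for the
set of letters $a\ne b$ that are picked from their list $\{a,b\}$.

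\subsection{Capture Channel}

The jammer sends a letter $f\in\cX$ at a power level $e\in\{0,1\}$. The
receiver overhears $f$ but does not learn $e$. At high power, the jammer's
letter displaces the sender's with probability $p\in(0,1)$. Thus
$\cY=\cX\times\cX$ and
\[
  W(\cdot|x,(f,e))=(1-pe)\,\delta_{(f,x)}+pe\,\delta_{(f,f)} .
\]
We show that
\begin{equation}\label{eq:capture}
  \capAD(W)=\log q-p .
\end{equation}

For the converse, let $\mu_b=\frac1{q-1}\sum_{a\ne b}W(\cdot|b,(a,1))$. Then
\[
  \mu_b=\frac{p}{q-1}\sum_{a\in\Gamma}\delta_{(a,a)}
  +\frac{1}{q-1}\Bigl[\sum_{a\in\Gamma}(1-p)W(\cdot|b,(a,0))
  +\sum_{a\notin\Gamma\cup\{b\}}W(\cdot|b,(a,1))\Bigr].
\]
Here $\delta_{(a,a)}\in\cK_a$, and the second term lies in
$(1-p|\Gamma|/(q-1))\cK_b$. So $V_p$ is a mask.

For achievability, let $a\ne b$. Input $b$ only produces outputs $(f,z)$ with
$z\in\{b,f\}$. The only element of $\cK_a$ supported on such outputs is
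$\delta_{(a,a)}$, because any state with $f\ne a$ gives $(f,a)$ positive
probability. Since $p<1$, this element is not in $\cK_b$, so $W$ is separated.
Now let $Q\in\cQ(P)$ with uniform $P$, and write $Y=(F,Z)$. By the above,
$X'\ne X$ forces $F=Z=X'$. Thus $X'\in\{X,Z\}$, and
$H(X'|XY)\le\Pr(Z\ne X)\le p$. Hence $I^*(P)\ge\log q-p$, and
Theorem~\ref{thm:adaptive} gives \eqref{eq:capture}.

The functions $\psi_{b,a}(f,z)=\ind{z=a}/(1-p)$ show that
$\eta(W)\le p/(1-p)$. For $p\le1/250$ we have $6(p/(1-p))^{4/3}<p$, and then
$\capDI(W)>\capAD(W)$ for every $q$.

\subsection{Contamination Channel}

In this version of Huber's model~\cite{huber}, $\cX=\cS=\cY$ and
\[
  W(\cdot|x,s)=(1-p)\,\delta_x+p\,\delta_s,\qquad 0<p<1/2 .
\]
Hence $\cK_b=\{w:w(b)\ge1-p\}$, and $W$ is separated. For $q=2$ the jammer
chooses, at each use, a crossover probability in $[0,p]$. Put
$\beta=p/(1-p)<1$. We show that
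\begin{align}
  \log q-p-H_2(p\beta)-p\beta\log q\ &\le\ \capAD(W)\ \le\ \log q-\beta,
  \label{eq:contAd}\\
  \log q-\min\Bigl\{\log\tfrac1{1-p},\ 6\beta^{4/3}\Bigr\}\ &\le\ \capDI(W)\ \le\ \log q,
  \label{eq:contNa}\\
  R_{\mathsf{AC}}(W)\ &\le\ (1-p^2/4)\log q.\label{eq:contAC}
\end{align}
For fixed $q$ and $p\to0$, the adaptive jammer therefore costs $p+o(p)$ bits,
while the non-adaptive one costs only $O(p^{4/3})$. For all $q$ and $p$,
\eqref{eq:contNa} gives $\capDI(W)$ to within one bit. For fixed $p$, the gap
$\capDI(W)-R_{\mathsf{AC}}(W)$ grows in proportion to $\log q$.

For the upper bound in \eqref{eq:contAd}, let $\mu_b$ give mass $1-p$ to $b$
and $p/(q-1)$ to each other letter. Put $t=|\Gamma|/(q-1)$ and subtract
$\frac{\beta}{q-1}\sum_{a\in\Gamma}W(\cdot|a,b)$ from $\mu_b$. The remainder
vanishes on $\Gamma$, is nonnegative, and has total mass $1-\beta t$. Its mass
outside $b$ is $p(1-t)\le p(1-\beta t)$. So it lies in $(1-\beta t)\cK_b$, and
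$V_\beta$ is a mask.

For the lower bound in \eqref{eq:contAd}, let $Q\in\cQ(P)$ with uniform $P$.
Then $(1-p)\Pr(X'\ne X)\le\Pr(Y\ne X)\le p$. So the event $X'\notin\{X,Y\}$ has
probability at most $p\Pr(X'\ne X)\le p\beta<1/2$. Conditioning on its
indicator gives $H(X'|XY)\le H_2(p\beta)+p\beta\log q+p$.

The functions $\psi_{b,a}(y)=\ind{y=a}/(1-p)$ give $\eta(W)\le\beta$, and
\eqref{eq:contNa} follows from Theorem~\ref{thm:nonadaptive}.

For \eqref{eq:contAC}, fix any $P$ and put $r=1-\sqrt{1-p}\in[p/2,p]$. Obtain
$X'$ from $X\sim P$, and then $Y$ from $X'$, by redrawing the letter from $P$
with probability $r$. This Markov chain lies in $\cQ(P)$. The two redrawing
indicators are independent of $X'$. If both letters are redrawn, then $X'$ is
independent of $(X,Y)$. Hence $I(X';XY)\le(1-r^2)H(P)$.

\subsection{Linear Codes for the Binary Contamination Channel}

Over a binary symmetric channel with crossover probability other than $1/2$,
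any codebook with linearly growing minimum distance can be used for
DI~\cite{jaja}, so linear codes reach rate one. A non-adaptive jammer changes
this. Let $q=2$ and $z=p/(2-3p)<1$. We show that every DI code with a linear
codebook $\cC\subseteq\mathbb F_2^n$ and $\lambda_1+\lambda_2<1$ satisfies
\begin{equation}\label{eq:linear}
  |\cC|\le\frac{1-\lambda_2}{1-\lambda_1-\lambda_2}\Bigl(\frac{2}{1+z}\Bigr)^n .
\end{equation}
Linear codes thus lose at least $\log(1+z)\ge p/2$ bits. By \eqref{eq:contNa}
they do not achieve $\capDI(W)$ for small $p$.

Let $w_0=\Bern(z(1-p))\in\cK_0$ and $w_1=\Bern(1-p)\in\cK_1$. Then
$w_0+zw_1=(1+z)\Bern(p)$ and $w_0-zw_1=(1-z)\delta_0$ are both positive
multiples of elements of $\cK_0$. Write $|x^n|$ for the Hamming weight. Poisson
summation gives
\[
  \sum_{x^n\in\cC}z^{|x^n|}\bigotimes_{j=1}^n w_{x_j}
  =\frac{|\cC|}{2^n}\sum_{h^n\in\cC^\perp}\ \bigotimes_{j=1}^n\bigl(w_0+(-1)^{h_j}zw_1\bigr).
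\]
Let $Z$ be the total mass of either side. The term $h^n=0^n$ shows that
$Z\ge|\cC|((1+z)/2)^n$. The right side is $Z$ times a mixture of output laws of
the codeword $0^n$. Evaluating both sides on the complement of $\cD(0^n)$ gives
$(Z-1)(1-\lambda_2)\le Z\lambda_1$, and \eqref{eq:linear} follows.

\section{Proof of Proposition~\ref{prop:achiev}}\label{sec:proofAdaptive}

The test and the counting of codewords follow~\cite{ahlswedeCai,csiszarKoerner}.
There are too many adaptive strategies for a union bound. We therefore cut the
block into intervals, as is done for causal adversaries~\cite{cjl}, and examine
the last interval on which two codewords differ substantially.

Fix $P$ and $0<R<I^*(P)$, and note that $I^*(P)\le H(P)$. Let
$\widehat\cK_a=\{tw:t\ge0,\ w\in\cK_a\}$, and let $\dist$ be the $\ell_1$
distance. Since $\widehat\cK_a$ is a closed convex cone,
$\dist(\cdot,\widehat\cK_a)$ is subadditive, positively homogeneous and
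$1$-Lipschitz. Since $W$ is separated,
$d_0=\min_{a\ne b}\dist(\cK_b,\widehat\cK_a)>0$.

Let $\cQ_\epsilon$ be the set of all $Q_{XX'Y}$ for which $Q_X$ and $Q_{X'}$
are within distance $\epsilon$ of $P$ and
\begin{equation}\label{eq:Qeps}
  \sum_b\dist\bigl(Q_{XY}(b,\cdot),\widehat\cK_b\bigr)\le\epsilon,\qquad
  \sum_{b,a}\dist\bigl(Q_{XX'Y}(b,a,\cdot),\widehat\cK_a\bigr)\le\epsilon .
\end{equation}
These compact sets decrease to $\cQ(P)$. So there are $\epsilon,\tau>0$ with
$I(X';XY)\ge R+2\tau$ on $\cQ_\epsilon$. Choose an integer $T$, then
$\delta>0$, then $\gamma>0$, such that $T\delta<1/2$ and
\begin{equation}\label{eq:params}
  \frac2T+2T\delta+T\gamma\le\epsilon,\qquad
  H_2(T\delta)+T\delta\log q<H(P)-R,\qquad
  2\gamma<\delta d_0 .
\end{equation}

\subsection{Code construction}

Let $n$ be large, and let $P_n\to P$ be $n$-types. Cut $\{1,\dots,n\}$ into
consecutive intervals $J_1,\dots,J_T$ of length at most $2n/T$. For words
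$b^n,x^n,y^n$, put
\[
  N_t(b,a)=\sum_{j\in J_t:\ (b_j,x_j)=(b,a)}\delta_{y_j}.
\]
We say that $y^n$ \emph{fits} $(b^n,x^n)$ on $J_t$ if
$\sum_{b,a}\dist(N_t(b,a),\widehat\cK_a)\le\gamma n$. We call $y^n$
\emph{typical} for $b^n$ if it fits $(b^n,b^n)$ on all intervals.

Let $\cL_t(b^n,y^n)$ be the set of words $x^n$ of type $P_n$ such that
\begin{itemize}
\item $y^n$ fits $(b^n,x^n)$ on $J_1,\dots,J_{t-1}$, and
\item $x^n$ and $b^n$ differ in fewer than $\delta n$ positions in each of
$J_{t+1},\dots,J_T$.
\end{itemize}
This set depends only on the part of $y^n$ that precedes $J_t$.

Suppose that $b^n$ has type $P_n$, that $y^n$ is typical for $b^n$, and that
$x^n\in\cL_t(b^n,y^n)$. Then the joint type of $(b^n,x^n,y^n)$ lies in
$\cQ_\epsilon$. Indeed, the first sum in \eqref{eq:Qeps} is at most $T\gamma$.
To the second sum, each interval before $J_t$ contributes at most $\gamma$, and
$J_t$ contributes at most $2/T$. Each later interval contributes at most
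$\gamma+2\delta$, because $y^n$ fits $(b^n,b^n)$ there and replacing the second
word by $x^n$ changes the counts by at most $2\delta n$. Now apply
\eqref{eq:params}. By the method of types, a uniformly random word of type
$P_n$ therefore lies in $\cL_t(b^n,y^n)$ with probability at most
$2^{-n(R+\tau)}$.

Draw $2\lceil2^{nR}\rceil$ such words independently. A given set
$\cL_t(b^n,y^n)$ of this kind contains $n$ or more of them with probability at
most $(4\cdot2^{-n\tau})^n$, and there are at most $T(q|\cY|)^n$ such sets. By
\eqref{eq:params}, the expected fraction of words that have another drawn word
at Hamming distance below $T\delta n$ tends to zero. After deleting those
words, some outcome gives a codebook $\cC$ of size at least $2^{nR}$ and
minimum distance at least $T\delta n$ such that
\begin{equation}\label{eq:list}
  |\cC\cap\cL_t(b^n,y^n)|<n
  \quad\text{for all $t$, all $b^n\in\cC$ and all $y^n$ typical for $b^n$.}
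\end{equation}

\paragraph{Identification}
The receiver accepts $b^n$ if $Y^n$ is typical for $b^n$ and there is no other
codeword $x^n$ such that $Y^n$ fits $(b^n,x^n)$ on all intervals.

\subsection{Error analysis}

Fix $b^n$, $x^n$, $t$, any input word and any adaptive strategy. Let $w_j$ be
the conditional law of $Y_j$, and define $\bar N_t(b,a)$ like $N_t(b,a)$, with
$w_j$ in place of $\delta_{Y_j}$. Apply \eqref{eq:azuma} with $\gamma/q^2$ to
each pair $(b,a)$. Conditionally on any outputs before $J_t$, we get
\begin{equation}\label{eq:close}
  \sum_{b,a}\|N_t(b,a)-\bar N_t(b,a)\|_1\le\gamma n
\end{equation}
except with probability $e^{-cn}$, where $c>0$ depends only on $\gamma$ and the
alphabets.

\paragraph{Missed identification}
Let $b^n$ be sent and tested. Then $w_j\in\cK_{b_j}$. By \eqref{eq:close} with
$x^n=b^n$, the output is typical for $b^n$ except with probability $Te^{-cn}$.

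For a codeword $x^n\ne b^n$, let $t(x^n)$ be the last $t$ such that the two
words differ in at least $\delta n$ positions of $J_t$. It exists by the
minimum distance. For $t=t(x^n)$ we have
\[
  \sum_{b,a}\dist\bigl(\bar N_t(b,a),\widehat\cK_a\bigr)\ge\delta nd_0>2\gamma n,
\]
because $\bar N_t(b,a)$ is an element of $\cK_b$ multiplied by the number of
its summands. By \eqref{eq:close}, given any outputs before $J_t$, the
probability that $Y^n$ fits $(b^n,x^n)$ on $J_t$ is at most $e^{-cn}$.

Suppose that a typical output is rejected because of $x^n$, and let
$t=t(x^n)$. Then $x^n\in\cL_t(b^n,Y^n)$, and $Y^n$ fits $(b^n,x^n)$ on $J_t$.
To bound the probability of this for a fixed $t$, condition on the outputs
before $J_t$. They determine $\cL_t(b^n,Y^n)$. If they have no typical
continuation, the event cannot occur. Otherwise \eqref{eq:list} leaves fewer
than $n$ candidates $x^n$, so the conditional probability is at most
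$ne^{-cn}$. In total, the error probability is at most $T(n+1)e^{-cn}$.

\paragraph{False identification}
Let $x^n\ne b^n$ be sent while $b^n$ is tested. Then
$\bar N_t(b,a)\in\widehat\cK_a$. By \eqref{eq:close}, $Y^n$ fits $(b^n,x^n)$ on
all intervals except with probability $Te^{-cn}$, and in that case $b^n$ is
rejected. \qed

\section{Proof of Theorem~\ref{thm:nonadaptive}}\label{sec:proofNonadaptive}

We use concatenation~\cite{forney}. The inner code need not have reliable
tests. It only needs statistics with the right \emph{means}, and their values
may be very large or negative.

\begin{lemma}\label{lem:concat}
Let $\cC_0\subseteq\cX^\ell$ and $0<\lambda<1/4$. Suppose that for each
$b\in\cC_0$ there is a function $G_b:\cY^\ell\to\bbR$ such that, for all
$s\in\cS^\ell$,
\begin{equation}\label{eq:inner}
  \bigl|\E[G_b\mid b,s]\bigr|\le\lambda,\qquad
  \E[G_b\mid x,s]\ge1\quad\text{for all }x\in\cC_0\setminus\{b\},
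\end{equation}
where $\E[\,\cdot\mid x,s]$ is the mean under $W^\ell(\cdot|x,s)$. Then
$\capDI(W)\ge\bigl((1-4\lambda)\log|\cC_0|-1\bigr)/\ell$.
\end{lemma}

\begin{proof}
A Hamming ball of radius $4\lambda k$ in $\cC_0^k$ has at most
$2^k|\cC_0|^{4\lambda k}$ elements. A greedy choice therefore gives an outer
code of distance at least $4\lambda k$ and size at least
$2^{-k}|\cC_0|^{(1-4\lambda)k}$. To test $(b^{(1)},\dots,b^{(k)})$, apply
$G_{b^{(i)}}$ to the $i$-th output block and accept if the sum over $i$ is at
most $2\lambda k$. The mean of this sum is at most $\lambda k$ if the tested
codeword was sent, and at least $4\lambda k-\lambda k$ otherwise. For a fixed
state sequence the summands are independent, and they are bounded by a constant
that does not depend on $k$. By Hoeffding's inequality both errors vanish as
$k\to\infty$, uniformly in the messages and states. Block lengths not divisible
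by $\ell$ are handled by padding.
\end{proof}

In this section $b,x,v$ denote words of length $\ell$. By continuity it
suffices to prove the bound for every $\eta\in(0,1)$ for which functions as in
\eqref{eq:crosstalk} exist. The two terms of the minimum correspond to two
choices of a gain $B\ge1$ and a rate loss $\epsilon_0$:
\begin{align*}
  \text{Case I:}&\quad B=1, &&\epsilon_0=\log(1+\eta);\\
  \text{Case II:}&\quad B=\eta^{-1/3}, &&\epsilon_0=\log(1+B^2\eta^2)+2\theta\log(1+2B\eta),
  \qquad\theta=\tfrac12\log(1+B^{-2}).
\end{align*}
In both cases $B\eta<1$ and $\epsilon_0\ge\log(1+B^2\eta^2)$. In Case II we
have $0<\theta<1/2$ and
\[
  \epsilon_0=\log(1+\eta^{4/3})+\log(1+\eta^{2/3})\log(1+2\eta^{2/3})
  \le\bigl(\log e+2(\log e)^2\bigr)\eta^{4/3}<6\eta^{4/3}.
\]
We prove $\capDI(W)\ge\log q-\epsilon_0$, and we may assume
$\epsilon_0<\log q$. Fix $\epsilon\in(\epsilon_0,\log q)$ and
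$\lambda\in(0,1/4)$. Choose $\delta\in(0,1/2)$ with
$H_2(\delta)+\delta\log q\le\epsilon/2$. Let $\ell$ be large, and put
$\rho=2^{-\epsilon\ell}$.

\subsection{Code construction}

Let $\cN(b)$ be the set of words at Hamming distance less than $\delta\ell$
from $b$, so that $|\cN(b)|\le2^{\epsilon\ell/2}$. Let $\xi_v$,
$v\in\cX^\ell$, be independent $\Bern(\rho)$ variables. The inner code is
\[
  \cC_0=\{b:\ \xi_b=1,\ \xi_v=0\text{ for all }v\in\cN(b)\setminus\{b\}\}.
\]
For $y\in\cY^\ell$ define
\[
  \Psi_{b,v}(y)=\prod_{j:\,v_j\ne b_j}B\,\psi_{b_j,v_j}(y_j),\qquad
  \Phi_b(y)=\prod_{j=1}^\ell\frac{1+2B\sum_{a\ne b_j}\psi_{b_j,a}(y_j)}{1+2B\eta}.
\]
The function $\Psi_{b,v}$ looks for all differences between $v$ and $b$ at
once. The statistics are
\[
  G_b=\sum_{v\notin\cN(b)}\xi_v\Psi_{b,v}\quad\text{(Case I)},\qquad\quad
  G_b=2\sum_{v\notin\cN(b)}(\xi_v-\rho)\Psi_{b,v}+\frac\lambda2\,\Phi_b\quad\text{(Case II)}.
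\]
In Case II, subtracting $\rho$ leaves the jammer only the fluctuations of the
codebook to exploit. The term $\Phi_b$ outweighs these fluctuations when the
sent word is far from $b$.

Fix a tested word $b$, a sent word $x$ and a state sequence $s$. For
$a\ne b_j$ put $u_j(a)=\ip{W(\cdot|x_j,s_j)}{\psi_{b_j,a}}\ge0$. The outputs
are independent, because the jammer is non-adaptive. Hence
\[
  g_v:=\E[\Psi_{b,v}\mid x,s]=\prod_{j:\,v_j\ne b_j}Bu_j(v_j)\ge0,\qquad
  \varphi:=\E[\Phi_b\mid x,s]=\prod_{j=1}^\ell\frac{1+2B\sum_{a\ne b_j}u_j(a)}{1+2B\eta}>0.
\]
Define
\[
  F=\sum_{v\notin\cN(b)\cup\{x\}}(\xi_v-\rho)g_v,\qquad
  \sigma^2=\rho\sum_{v\in\cX^\ell}g_v^2
  =\rho\prod_{j=1}^\ell\Bigl(1+B^2\sum_{a\ne b_j}u_j(a)^2\Bigr).
\]
By \eqref{eq:lower}, \eqref{eq:bernstein} and the union bound, the inequalities
\begin{equation}\label{eq:good}
  F\ge-\ell\sigma,\qquad|F|\le\ell^2\Bigl(\sigma+\max_{v\notin\cN(b)}g_v\Bigr)
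\end{equation}
hold for all triples $(b,x,s)$, except with probability
$3(q^2|\cS|)^\ell e^{-\ell^2/3}=o(\rho)$. Also
$\E|\cC_0|\ge\rho q^\ell(1-2^{-\epsilon\ell/2})$ and $|\cC_0|\le q^\ell$. So we
can fix an outcome for which \eqref{eq:good} holds throughout and
$|\cC_0|\ge\rho q^\ell/2$.

\subsection{Error analysis}

We verify \eqref{eq:inner}. All estimates are uniform in $(b,x,s)$.

\paragraph{Missed identification}
Let $x=b$. By \eqref{eq:crosstalk}, $\sum_{a\ne b_j}u_j(a)\le\eta$ for all $j$.
Therefore
\[
  \max_{v\notin\cN(b)}g_v\le(B\eta)^{\delta\ell},\qquad
  \sigma^2\le\rho(1+B^2\eta^2)^\ell\le2^{-(\epsilon-\epsilon_0)\ell},\qquad
  \varphi\le1 .
\]
By \eqref{eq:good}, $F\to0$ as $\ell\to\infty$. In Case I,
\[
  0\le\E[G_b\mid b,s]\le F+\rho\sum_vg_v\le F+\rho(1+\eta)^\ell\to0 .
\]
In Case II, $|\E[G_b\mid b,s]|\le2|F|+\lambda/2$. So the first condition in
\eqref{eq:inner} holds for large $\ell$.

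\paragraph{False identification}
Let $b,x\in\cC_0$ be distinct, so that $\xi_x=1$ and $x\notin\cN(b)$. If
$x_j\ne b_j$, then $u_j(x_j)\ge1$ by \eqref{eq:crosstalk}. Hence $g_x\ge1$. In
Case I all terms have nonnegative means, so $\E[G_b\mid x,s]\ge g_x\ge1$.

In Case II, let $d$ be the Hamming distance between $b$ and $x$. In the
numerators of $\varphi$, keep only the term $2Bu_j(x_j)$ where $x_j\ne b_j$,
and only the term $1$ elsewhere. This gives
\begin{equation}\label{eq:phi}
  2^dg_x\le(1+2B\eta)^\ell\,\varphi .
\end{equation}
If $x_j=b_j$, the $j$-th factor of $\sigma^2$ is at most $1+B^2\eta^2$. If
$x_j\ne b_j$, it is at most
\[
  1+B^2\eta^2+B^2u_j(x_j)^2
  \le(1+B^2\eta^2)\bigl(1+B^2u_j(x_j)^2\bigr)
  \le(1+B^2\eta^2)\,4^\theta B^2u_j(x_j)^2,
\]
since $u_j(x_j)\ge1$ and $4^\theta=1+B^{-2}$. With \eqref{eq:phi} we obtain
\[
  \sigma\le\bigl[\rho(1+B^2\eta^2)^\ell\bigr]^{1/2}(2^dg_x)^\theta g_x^{1-\theta}
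  \le2^{-(\epsilon-\epsilon_0)\ell/2}\,\varphi^\theta g_x^{1-\theta}
  \le2^{-(\epsilon-\epsilon_0)\ell/2}(\varphi+g_x).
\]
By \eqref{eq:good}, for large $\ell$,
\[
  \E[G_b\mid x,s]=2(1-\rho)g_x+2F+\frac\lambda2\varphi
  \ge2(1-\rho)g_x+\frac\lambda2\varphi-2\ell\,2^{-(\epsilon-\epsilon_0)\ell/2}(\varphi+g_x)
  \ge g_x\ge1 .
\]

Lemma~\ref{lem:concat} now applies for all large $\ell$ and yields
$\capDI(W)\ge(1-4\lambda)(\log q-\epsilon)$. Letting $\lambda\to0$ and
$\epsilon\to\epsilon_0$ completes the proof. \qed

\section{Conclusions}

An adaptive jammer can reduce the DI capacity even when all input letters
remain distinguishable. Masks turn this loss into the loss of an ordinary DMC,
with a strong converse. The resulting bound is exact for the capture channel,
and it is exact to first order in $p$ for the contamination channel with a
fixed alphabet. A non-adaptive jammer with crosstalk below one costs less than
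one bit. Against this jammer, the random-coding bound is not tight for the
contamination channel on large alphabets, and linear codes are not optimal for
its binary version with small $p$.

The exact capacity of a general separated AVC remains open in both models. For
the non-adaptive jammer we do not know whether $\capDI(W)<\log q$ for any
separated channel. The binary contamination channel is the first case to
decide: linear codes lose at least $p/2$ bits there, while the best codes lose
at most $O(p^{4/3})$.

\begin{thebibliography}{99}
\bibitem{jaja} J.~JaJa, ``Identification is easier than decoding,'' in
\emph{Proc. 26th IEEE Symp. Found. Comput. Sci.}, 1985, pp.~43--50.

\bibitem{ahlswedeDueck} R.~Ahlswede and G.~Dueck, ``Identification via
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{spbd} M.~J. Salariseddigh, U.~Pereg, H.~Boche, and C.~Deppe,
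``Deterministic identification over channels with power constraints,''
\emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, 2022, arXiv:2010.04239.

\bibitem{cdbw} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Optimal codes
for deterministic identification over Gaussian channels: Closing the capacity
gap,'' arXiv:2604.11782, 2026.

\bibitem{survey} W.~Labidi \emph{et al.}, ``Identification codes and
post-Shannon communication: Theory, architectures, and emerging
applications,'' arXiv:2607.14666, 2026.

\bibitem{ahlswedeCai} R.~Ahlswede and N.~Cai, ``Identification without
randomization,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7,
pp.~2636--2642, 1999.

\bibitem{ridf} J.~Rosenberger, A.~Ibrahim, C.~Deppe, and R.~Ferrara,
``Deterministic identification over multiple-access channels,''
arXiv:2306.11705, 2023.

\bibitem{bbt} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacities
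of certain channel classes under random coding,'' \emph{Ann. Math. Statist.},
vol.~31, no.~3, pp.~558--567, 1960.

\bibitem{bhlp} F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~R. Lee, and Y.~Peres,
``Adversarial hypothesis testing and a quantum Stein's lemma for restricted
measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8,
pp.~5037--5054, 2020.

\bibitem{bpdk} M.~Bakshi, V.~M. Prabhakaran, B.~K. Dey, and O.~Kosut,
``Authentication over arbitrarily varying channels with causal adversaries,''
arXiv:2608.28939, 2026.

\bibitem{csiszarKoernerBook} I.~Csisz\'ar and J.~K\"orner, \emph{Information
Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge
Univ. Press, 2011.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities}. Oxford Univ. Press, 2013.

\bibitem{wolfowitz} J.~Wolfowitz, ``The coding of messages subject to chance
errors,'' \emph{Illinois J. Math.}, vol.~1, pp.~591--606, 1957.

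\bibitem{lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph,''
\emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.

\bibitem{huber} P.~J. Huber, ``Robust estimation of a location parameter,''
\emph{Ann. Math. Statist.}, vol.~35, no.~1, pp.~73--101, 1964.

\bibitem{csiszarKoerner} I.~Csisz\'ar and J.~K\"orner, ``On the capacity of the
arbitrarily varying channel for maximum probability of error,'' \emph{Z.
Wahrsch. Verw. Gebiete}, vol.~57, pp.~87--101, 1981.

\bibitem{cjl} Z.~Chen, S.~Jaggi, and M.~Langberg, ``The capacity of online
(causal) $q$-ary error-erasure channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~65, no.~6, 2019.

\bibitem{forney} G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{pajor} A.~Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Paris: Hermann, 1985.

\bibitem{pssw} Y.~Peres, O.~Schramm, S.~Sheffield, and D.~B. Wilson,
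``Random-turn Hex and other selection games,'' \emph{Amer. Math. Monthly},
vol.~114, no.~5, pp.~373--387, 2007.
\end{thebibliography}

\section*{Acknowledgement}

The induction in Proposition~\ref{prop:mask}, in which a maximizing move and a
minimizing move average to a fixed distribution, follows the pattern of Pajor's
proof of the Sauer--Shelah lemma~\cite{pajor}. A similar averaging occurs in
random-turn games~\cite{pssw}.

\end{document}
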